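\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Lmin}{\underline{L}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A short proof of the mean-field limit\\ for the perturbed optimal bailout problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a central agent who injects cash, at bounded rates, into $N$ banks whose defaults are contagious. Cuchiero, Reisinger and Rigger showed that if the i.i.d.\ initial equity values are raised by $N^{-\kappa}$, $0<\kappa<1/2$, then the optimal cost converges to that of a drift controlled supercooled Stefan problem in weak formulation. We give a short, self-contained proof, valid for every initial law on $[0,\infty)$ and every shift $\varepsilon_N\to0$ with $\sqrt N\varepsilon_N\to\infty$. It compares minimal solutions with supersolutions and passes to the limit along a single outcome of each finite system. The same argument shows that the limit problem has an optimiser, and that independent copies of it are asymptotically optimal for the shifted systems.
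\end{abstract}

\noindent\textbf{Keywords:} Systemic risk, Mean field control, Supercooled Stefan problem, Minimal solutions

\section{Introduction}

This paper concerns a central bank that supports a large system of mutually indebted banks. Cuchiero, Reisinger and Rigger \cite{CRR} proved that, after a vanishing shift of the initial equity values, its optimal cost converges to the value of a mean field control (MFC) problem. Our aim is a simpler proof of this theorem. We recall the dynamics and the optimisation problem, and then explain what we take from earlier work and what we do differently.

\subsection{Default contagion and the supercooled Stefan problem}

The equity values of $N$ banks evolve according to
\begin{equation}\label{eq:particle}
X^i_t=X^i_{0-}+\varepsilon_N+\int_0^t\beta^i_s\,ds+B^i_t-\alpha L^N_t,
\qquad L^N_t=\frac1N\sum_{j=1}^N\ind{\tau^j\le t},
\end{equation}
where $\tau^i=\inf\{t\ge0:X^i_t\le0\}$ is the default time of bank $i$. The $X^i_{0-}$ are i.i.d.\ with law $\nu$ on $[0,\infty)$, the $B^i$ are independent Brownian motions, and $\alpha\ge0$ is the strength of contagion. The central agent chooses the injection rates $\beta^i_t\in[0,b_{\max}]$ and may use the past of the whole system to do so. The number $\varepsilon_N\ge0$ is a small perturbation, equal to $N^{-\kappa}$ with $\kappa\in(0,1/2)$ in \cite{CRR}.

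The corresponding equation for a representative bank in an infinite system is
\begin{equation}\label{eq:MV}
X_t=X_{0-}+\int_0^t\beta_s\,ds+B_t-\alpha L_t,
\qquad L_t=\PP\Big(\inf_{0\le s\le t}X_s\le0\Big).
\end{equation}
For $\beta=0$ this is the probabilistic form of the \emph{supercooled Stefan problem}; see \cite{DNS,HLS,NS}. The loss $L$ can jump, and both equations can have several solutions. One therefore works with the \emph{minimal solutions} $\Lmin^N$ and $\Lmin$, which lie below all other solutions at all times.

\subsection{The bailout problem}

Given a horizon $T>0$ and a weight $\gamma>0$, the agent pays for the cash injected and for the proportion of defaults strictly before $T$. With $\boldsymbol\beta=(\beta^1,\dots,\beta^N)$, the two costs are
\begin{equation}\label{eq:costs}
J_N(\boldsymbol\beta)=\E\Big[\frac1N\sum_{i=1}^N\int_0^T\beta^i_s\,ds+\gamma\Lmin^N_{T-}\Big],
\qquad
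J(\beta)=\E\Big[\int_0^T\beta_s\,ds\Big]+\gamma\Lmin_{T-}.
\end{equation}
Let $V_N$ and $V_\infty$ be their infima, where the probability space may vary along with the control (see Section~\ref{sec:setup}). The main theorem of \cite{CRR}, Theorem~2.8 there, states that $V_N\to V_\infty$ when $\varepsilon_N=N^{-\kappa}$. It is accompanied by the existence of an optimiser for $V_\infty$ and by the asymptotic optimality of its independent copies \cite[Theorems~2.4 and~2.10]{CRR}. Theorem~\ref{thm:main} below contains all three statements.

\subsection{Relation to earlier work}

\subsubsection*{Mean-field limits}

The proof in \cite{CRR} builds on the work of Cuchiero, Rigger and Svaluto-Ferro \cite{CRS} on the uncontrolled system. For the lower bound on $V_N$, it shows that the laws of the random empirical measures are tight and that their limits are carried by solutions of \eqref{eq:MV}. As in \cite{DIRT}, this uses the continuity of hitting times in the Skorokhod $M_1$-topology. A second compactness argument produces an optimiser. The upper bound goes through an auxiliary control problem in which the fixed-point constraint is penalised.

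A general limit theory for MFC problems with continuous coefficients is given in \cite{Lacker}. Contagion through killing at a state-dependent intensity is treated in \cite{HJ} by martingale problems, and MFC with absorption in \cite{CJS} by viscosity solutions. The orthogonality estimate in our Lemma~\ref{lem:defect} is the usual one in the martingale approach.

\subsubsection*{Minimal solutions and comparison}

The monotone operator that we use, and the idea of absorbing the sampling error into a shift of the initial values, are taken from \cite{CRS}. Shifts in our range appear for constant drift in \cite[Theorem~4]{BGTZ}. Lemma~\ref{lem:tarski} is the Knaster--Tarski argument \cite{Tarski}. Comparison with deterministic barriers is used for uncontrolled systems in \cite{DT,BFH,BH}. In particular, \cite[Section~3.1]{BFH} combines a raised barrier with a concentration inequality in the weak feedback regime, and our upper bound is an argument of the same kind.

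The fact that Brownian paths cross a barrier as soon as they touch it is also used in \cite{DIRT,CRS,CRR}. For the dependence of minimal solutions on the initial law, see \cite{Baker}, where their continuity is shown to be equivalent to the uniqueness of so-called physical solutions. We need only lower semicontinuity.

\subsection{Contributions}

We prove the three results of \cite{CRR} named above for arbitrary $\nu$ and all shifts with $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$. The simplifications are the following.
\begin{itemize}
\item We never show that a limit of solutions is a solution. It is enough that it be a supersolution, and this follows from the Portmanteau inequality for open sets of continuous paths. The $M_1$-topology and the continuity of the fixed-point operator are not needed.
\item We do not take limits of random measures. From each finite system we select one outcome whose cost is at most about average and whose empirical measure is almost the law of a controlled Brownian motion. A limit of these deterministic measures is already an optimal control, so existence needs no separate proof.
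\item One comparison replaces the penalised problem. It also gives the explicit bound $V_N\le V_\infty+2\gamma\exp(-2N\varepsilon_N^2/\alpha^2)$.
\end{itemize}
We quote only classical facts from probability theory, listed in Appendix~\ref{app:notation}. We do not reprove the description of limit points in \cite[Theorems~2.2 and~2.7]{CRR}, which our argument bypasses, and we do not settle whether the perturbation can be dropped.

\section{Convergence of the optimal cost}

After fixing the setting, we prove two lemmas on minimal solutions and one on empirical measures, and then the convergence theorem.

\subsection{The setting}\label{sec:setup}

Fix $T,\gamma>0$, $\alpha,b_{\max}\ge0$ and $\nu\in\cP([0,\infty))$. A \emph{basis for $N$ banks} is a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\PP)$ carrying an $N$-dimensional $(\cF_t)$-Brownian motion $(B^1,\dots,B^N)$ and $\cF_0$-measurable i.i.d.\ random variables $X^1_{0-},\dots,X^N_{0-}$ with law $\nu$. An \emph{$N$-bank control} is a progressively measurable $[0,b_{\max}]^N$-valued process on such a basis that vanishes after $T$. We write
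\[
W^i=X^i_{0-}+B^i,\qquad A^i=\int_0^\cdot\beta^i_s\,ds,\qquad Z^i=W^i+A^i.
\]
For $N=1$ we drop the index and speak simply of a \emph{control}.

The value $V_\infty$ is the infimum of $J$ over all controls on all bases. As in \cite{CRR}, $V_N$ is the infimum of $J_N$ over all $N$-bank controls, on all bases, for which the triples $(X^i_{0-},B^i,\beta^i)$ are exchangeable. For these controls the first term of $J_N$ equals $\E[A^1_T]$, which is the form used there.

\subsection{Minimal solutions as least supersolutions}

Let $\cC=C([0,\infty))$, and let $M$ be the set of non-decreasing right-continuous functions $\ell\colon[0,\infty)\to[0,\infty)$. For $\ell\in M$, $z\in\cC$ and $m\in\cP(\cC)$, put
\[
\tau_\ell(z)=\inf\{t\ge0:z_t\le\alpha\ell_t\},\qquad \Gamma_m[\ell]_t=m(\tau_\ell\le t).
\]
Since $z-\alpha\ell$ is lower semicontinuous, the infimum is attained whenever it is finite, and
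\begin{equation}\label{eq:hit}
\tau_\ell(z)\le t\quad\Longleftrightarrow\quad\inf_{0\le s\le t}(z_s-\alpha\ell_s)\le0.
\end{equation}
Thus $\tau_\ell$ is a stopping time. The operator $\Gamma_m$ maps $M$ to $M$ and preserves the pointwise order.

This one operator describes both models. The solutions $L$ of \eqref{eq:MV} are its fixed points for $m=\law(Z)$. The solutions $L^N$ of \eqref{eq:particle} are, outcome by outcome, its fixed points for
\[
m=m_N:=\frac1N\sum_{i=1}^N\delta_{\varepsilon_N+Z^i}.
\]
We call $\ell\in M$ a \emph{supersolution} for $m$ if $\Gamma_m[\ell]\le\ell$.

\begin{lemma}\label{lem:tarski}
For every $m\in\cP(\cC)$, the operator $\Gamma_m$ has a fixed point $\Lmin(m)\in M$ that lies below every supersolution.
\end{lemma}

\begin{proof}
The constant $1$ is a supersolution. Let $L$ be the pointwise infimum of all supersolutions $\ell$. It is non-decreasing, and it is right-continuous because $\inf_{u>t}\inf_\ell\ell_u=\inf_\ell\ell_t$. For each supersolution we have $\Gamma_m[L]\le\Gamma_m[\ell]\le\ell$, so $\Gamma_m[L]\le L$. Applying $\Gamma_m$ to this inequality shows that $\Gamma_m[L]$ is a supersolution, so $L\le\Gamma_m[L]$.
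\end{proof}

The minimal solutions in \eqref{eq:costs} are therefore $\Lmin=\Lmin(\law(Z))$ and $\Lmin^N=\Lmin(m_N)$. We check in Appendix~\ref{app:adapted} that the latter is an adapted process, so that $J_N$ is well defined.

\subsection{Lower semicontinuity of the minimal loss}

In the next lemma nothing is assumed about the approximating measures. This will allow us to apply it to single realisations of the particle system.

\begin{lemma}\label{lem:lsc}
Let $m=\law(Z)$, where $Z=W+A$ for some control. If $q_n\to m$ in $\cP(\cC)$, then
\[
\Lmin(m)_{T-}\le\liminf_{n\to\infty}\Lmin(q_n)_{T-}.
\]
\end{lemma}

\begin{proof}
Put $\ell^n=\Lmin(q_n)$ and $h_t=\liminf_n\ell^n_t$. The function $h$ is non-decreasing, so $\ell_t:=h_{t+}$ defines an element of $M$. We show that $\ell$ is a supersolution for $m$.

Fix $0\le t<u$. The sets
\[
G_k=\Big\{z\in\cC: z_s<\alpha\inf_{n\ge k}\ell^n_s\ \text{ for some }s\le u\Big\}
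\]
are open and increase to $G=\{z\in\cC:z_s<\alpha h_s\text{ for some }s\le u\}$. For $n\ge k$ we have $q_n(G_k)\le\Gamma_{q_n}[\ell^n]_u=\ell^n_u$. The Portmanteau theorem gives $m(G_k)\le h_u$, and hence $m(G)\le h_u$.

Let $\sigma=\tau_\ell(Z)\wedge t$. For $r>0$,
\[
Z_{\sigma+r}-Z_\sigma\le B_{\sigma+r}-B_\sigma+b_{\max}r.
\]
By the strong Markov property and the law of the iterated logarithm, the right-hand side is almost surely negative for some arbitrarily small $r$. So, almost surely on $\{\tau_\ell(Z)\le t\}$, there is $s\in(\sigma,u)$ with
\[
Z_s<Z_\sigma\le\alpha\ell_\sigma\le\alpha h_s,
\]
which implies $Z\in G$. Hence $\Gamma_m[\ell]_t\le m(G)\le h_u$, and letting $u\downarrow t$ gives $\Gamma_m[\ell]_t\le\ell_t$.

By Lemma~\ref{lem:tarski}, for $t<u<T$ we now have $\Lmin(m)_t\le\ell_t\le h_u\le\liminf_n\ell^n_{T-}$. Let $t\uparrow T$.
\end{proof}

\subsection{Empirical measures of the controlled particle system}

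Let $K\subset\cC$ be the set of non-decreasing $b_{\max}$-Lipschitz functions that start at $0$ and are constant after $T$. It is compact by the Arzel\`a--Ascoli theorem. For an $N$-bank control, set
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{(W^i,A^i)}\in\cP(\cC\times K).
\]
We measure by a single number how far a measure on $\cC\times K$ is from being the law of $(W,A)$ for a control. Let $f_1,f_2,\dots$ enumerate the functions
\begin{equation}\label{eq:tests}
f(w,a)=\exp\Big(\mathrm{i}\sum_{j=1}^p(\xi_jw_{r_j}+\eta_ja_{r_j})\Big)
\Big(e^{\mathrm{i}\theta(w_t-w_s)}-e^{-\theta^2(t-s)/2}\Big),
\end{equation}
where $p\ge1$, $0\le r_1,\dots,r_p\le s<t$, and all parameters are rational. They are continuous and bounded by $2$. Write $\WW$ for the law of Brownian motion with initial law $\nu$, $\mu^w$ for the first marginal of $\mu$, and $d$ for the L\'evy--Prokhorov metric. Then
\[
D(\mu)=d(\mu^w,\WW)+\sum_{k\ge1}2^{-k}\,|\langle\mu,f_k\rangle|
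\]
is a continuous function on $\cP(\cC\times K)$.

\begin{lemma}\label{lem:defect}
\begin{enumerate}
\item[(a)] There are positive numbers $\rho_N\to0$ such that $\E[D(\mu_N)]\le\rho_N^2$ for every $N$-bank control.
\item[(b)] Every sequence in $\cP(\cC\times K)$ along which $D$ tends to $0$ has a subsequence that converges to $\law(W,A)$ for some control.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $W^i$ are i.i.d.\ with law $\WW$. Thus $d_N=\E[d(\mu_N^w,\WW)]$ depends on neither the basis nor the control, and $d_N\to0$ by Varadarajan's theorem and bounded convergence.

Write $f(W^i,A^i)=U_iY_i$ according to the two factors in \eqref{eq:tests}. The $U_i$ are $\cF_s$-measurable and have modulus $1$. The $Y_i$ are i.i.d., centred, of variance at most $1$, and jointly independent of $\cF_s$. The products $U_iY_i$ are therefore orthogonal in $L^2$, and $\E[|\langle\mu_N,f\rangle|^2]\le1/N$. Take $\rho_N^2=d_N+N^{-1/2}$.

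(b) The first marginals converge and $K$ is compact, so the sequence is tight. Let $\mu$ be a subsequential limit; then $D(\mu)=0$. Equip $(\cC\times K,\mu)$ with the filtration $(\cF_t)$ generated by the coordinates $(w,a)$. Since $\mu^w=\WW$, the variable $w_0$ has law $\nu$.

By dominated convergence, $\langle\mu,f\rangle=0$ also holds for real parameters in \eqref{eq:tests}. This identity of characteristic functions says that $w_t-w_s$ is centred normal with variance $t-s$ and independent of $(w_{r_j},a_{r_j})_{j\le p}$ for all $r_1,\dots,r_p\le s$, hence of $\cF_s$. So $w-w_0$ is an $(\cF_t)$-Brownian motion. Finally,
\[
\beta_t=\limsup_{n\to\infty}n\big(a_t-a_{(t-1/n)^+}\big)
\]
is progressively measurable, takes values in $[0,b_{\max}]$ and vanishes after $T$. As $a$ is Lipschitz, $\int_0^\cdot\beta_s\,ds=a$.
\end{proof}

\subsection{Convergence of the values and existence of an optimal control}

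For a control $\beta$, let $\beta^{\otimes N}$ be the exchangeable $N$-bank control formed by $N$ independent copies of $(X_{0-},B,\beta)$ on the product basis.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $\varepsilon_N>0$ satisfy $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$; for instance, $\varepsilon_N=N^{-\kappa}$ with $\kappa\in(0,1/2)$. Then
\[
\lim_{N\to\infty}V_N=V_\infty.
\]
The infimum $V_\infty$ is attained, and every optimiser $\beta^\star$ satisfies $J_N((\beta^\star)^{\otimes N})-V_N\to0$. Moreover, for all $N$,
\[
V_N\le V_\infty+R_N,\qquad R_N:=2\gamma\exp(-2N\varepsilon_N^2/\alpha^2),
\]
where $R_N=0$ if $\alpha=0$.
\end{theorem}

\begin{proof}
\underline{Step 1}: For any sequence of $N$-bank controls $\boldsymbol\beta_N$, we find a control $\beta$ with
\begin{equation}\label{eq:lower}
J(\beta)\le\liminf_{N\to\infty}J_N(\boldsymbol\beta_N).
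\end{equation}
The realised cost $C_N=\langle\mu_N,a_T\rangle+\gamma\Lmin(m_N)_{T-}$ is non-negative and has mean $J_N(\boldsymbol\beta_N)\le b_{\max}T+\gamma$. A random variable cannot exceed its mean everywhere. By Lemma~\ref{lem:defect}(a), there is thus an outcome $\omega_N$ with
\begin{equation}\label{eq:select}
C_N(\omega_N)+\frac{D(\mu_N(\omega_N))}{\rho_N}\le J_N(\boldsymbol\beta_N)+\rho_N.
\end{equation}
The right-hand side is bounded, so $D(\mu_N(\omega_N))\to0$.

Pass to a subsequence that realises the lower limit in \eqref{eq:lower}. By Lemma~\ref{lem:defect}(b), along a further subsequence $\mu_N(\omega_N)\to\law(W,A)$ for some control $\beta$. The measure $m_N(\omega_N)$ is the image of $\mu_N(\omega_N)$ under $(w,a)\mapsto\varepsilon_N+w+a$, and $\varepsilon_N\to0$, so it converges to $\law(W+A)$. Since $a\mapsto a_T$ is bounded and continuous on $K$, Lemma~\ref{lem:lsc} gives, along this subsequence,
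\[
J(\beta)=\E[A_T]+\gamma\Lmin(\law(W+A))_{T-}\le\liminf_N C_N(\omega_N).
\]
Together with \eqref{eq:select}, this proves \eqref{eq:lower}.

\medskip
\underline{Step 2}: For every control $\beta$ and every $N$, we prove
\begin{equation}\label{eq:upper}
J_N(\beta^{\otimes N})\le J(\beta)+R_N.
\end{equation}
Let $L=\Lmin(\law(Z))$. Since $L$ is a fixed point, the times $\tau_L(Z^i)$ are i.i.d.\ with distribution function $L$. Let $F$ be their empirical distribution function, and take $\delta>0$ with $\alpha\delta\le\varepsilon_N$. Then $\varepsilon_N+Z^i_s\le\alpha(L_s+\delta)$ implies $Z^i_s\le\alpha L_s$, so
\[
\Gamma_{m_N}[L+\delta]\le F.
\]
On the event that $F\le L+\delta$ at all times, $L+\delta$ is therefore a supersolution for $m_N$, and Lemma~\ref{lem:tarski} yields
\[
\Lmin^N=\Gamma_{m_N}[\Lmin^N]\le\Gamma_{m_N}[L+\delta]\le F.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality \eqref{eq:DKW}, this event fails with probability at most $2e^{-2N\delta^2}$. As $\Lmin^N\le1$,
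\[
\E[\Lmin^N_{T-}]\le\E[F_{T-}]+2e^{-2N\delta^2}=L_{T-}+2e^{-2N\delta^2}.
\]
The expected injections in $J_N(\beta^{\otimes N})$ and $J(\beta)$ agree. We obtain \eqref{eq:upper} by taking $\delta=\varepsilon_N/\alpha$, or by letting $\delta\to\infty$ if $\alpha=0$.

\medskip
\underline{Step 3}: Taking the infimum over $\beta$ in \eqref{eq:upper} gives $V_N\le V_\infty+R_N$, and $R_N\to0$. Apply Step~1 to controls with $J_N(\boldsymbol\beta_N)\le V_N+1/N$. The resulting control $\beta$ satisfies
\[
V_\infty\le J(\beta)\le\liminf_{N\to\infty}V_N\le\limsup_{N\to\infty}V_N\le V_\infty.
\]
Hence $V_N\to V_\infty$ and $\beta$ is an optimiser. For any optimiser $\beta^\star$, \eqref{eq:upper} gives
\[
0\le J_N((\beta^\star)^{\otimes N})-V_N\le V_\infty-V_N+R_N\longrightarrow0.\qedhere
\]
\end{proof}

\begin{remark}
Step~1 does not use exchangeability, so the theorem remains true if $V_N$ is the infimum over all $N$-bank controls. Step~1 also allows dependent $\cF_0$-measurable initial values, provided their empirical law converges to $\nu$ in probability. Indeed, let $g$ be bounded and continuous on $\cC$ and put $\bar g(x)=\E[g(x+B)]$. Given $\cF_0$, the variable $\langle\mu_N^w,g\rangle$ has mean $\frac1N\sum_i\bar g(X^i_{0-})$ and variance at most $\|g\|_\infty^2/N$. It therefore converges to $\langle\WW,g\rangle$ in probability, and we still have $d_N\to0$ in the proof of Lemma~\ref{lem:defect}(a).
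\end{remark}

\begin{remark}
Only Step~2 needs the perturbation. For $\varepsilon_N=0$, Step~1 still gives $\liminf_NV_N\ge V_\infty$. The matching upper bound, conjectured in \cite[Remark~2.9]{CRR}, is not proved here.
\end{remark}

\appendix

\section{Auxiliary facts}

\subsection{Notation and classical results}\label{app:notation}

The space $\cC$ carries the topology of locally uniform convergence. For a Polish space $S$, we write $\cP(S)$ for its Borel probability measures with the topology of weak convergence, which is metrised by the L\'evy--Prokhorov metric $d\le1$. We set $\langle\mu,f\rangle=\int f\,d\mu$.

Besides the Portmanteau, Prokhorov and Arzel\`a--Ascoli theorems, and the strong Markov property and law of the iterated logarithm for Brownian motion, we use two results on i.i.d.\ samples.
\begin{itemize}
\item \emph{Varadarajan's theorem} \cite[Theorem~11.4.1]{Dudley}. The empirical measures of an i.i.d.\ sequence in a separable metric space almost surely converge weakly to the common law.
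\item \emph{The Dvoretzky--Kiefer--Wolfowitz inequality}, with the constant of \cite{Massart}. If $F$ is the empirical distribution function of $N$ i.i.d.\ real random variables with an arbitrary distribution function $H$, then
\begin{equation}\label{eq:DKW}
\PP\Big(\sup_t|F_t-H_t|>\delta\Big)\le2e^{-2N\delta^2},\qquad\delta>0.
\end{equation}
Composing with $\arctan$ extends this to variables with values in $[0,\infty]$.
\end{itemize}

\subsection{Adaptedness of the minimal particle solution}\label{app:adapted}

As observed in \cite[Lemma~3.1]{CRS}, the minimal solution of a particle system is reached after $N$ iterations. We include a proof. Let $\ell^0=0$ and $\ell^{k+1}=\Gamma_{m_N}[\ell^k]$. These processes increase with $k$, lie below $\Lmin(m_N)$ and take values in $\{0,1/N,\dots,1\}$. They are adapted by induction, since the infimum in \eqref{eq:hit} may be taken over rational $s$ and $s=t$.

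We claim that $\ell^k_t>\ell^{k-1}_t$ implies $\ell^k_t\ge k/N$. This is clear for $k=1$. If $\ell^{k+1}_t>\ell^k_t$, then by \eqref{eq:hit} we have $\ell^k_s>\ell^{k-1}_s$ for some $s\le t$. The claim for $k$ gives $\ell^{k+1}_t>\ell^k_t\ge\ell^k_s\ge k/N$, which proves the claim for $k+1$. As $\ell^{N+1}\le1$, it follows that $\ell^{N+1}=\ell^N$. So $\ell^N$ is a fixed point below $\Lmin(m_N)$, and the two coincide.

\end{document}
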